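# Discovering, Then Measuring: When Private Top-$k$ Selection Is Free

Claude

*Autonomous unpublished manuscript*

## Abstract

Private top-$k$ algorithms commonly work in two phases. Exponential mechanisms discover $k$ elements, and the counts of these elements are then released with fresh noise. The privacy loss is usually bounded by composing the two phases. We ask whether one user can be a worst case for both. When neighboring datasets differ by adding or removing a user, the answer is no, and discovery often costs nothing.

For example, let the selections have parameter $\varepsilon\le 1/(2\sigma)$ and the counts have Gaussian noise of standard deviation $\sigma\ge1$. For $k\ge 6$ and every $0\le\varepsilon_g\le (k-3)/\sigma$, the optimal $\delta$ of the whole algorithm is *exactly* that of releasing $k$ counts fixed in advance. We find the sharp asymptotic range of this identity, and the exact Rényi privacy loss of one selection together with its measurement. If the analyst sees each noisy count before the next selection, discovery has a strictly positive cost. We show that this cost can be paid once for any number of rounds, provided the Gaussian or Laplace measurements are accurate enough.

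## 1 Introduction

A differentially private (DP) analytics system is often asked for the most frequent elements of a histogram together with their counts. The usual solution runs $k$ exponential mechanisms [MT07] to find the elements and then adds fresh noise to their true counts [BLST10, DR19]. Cesar and Rogers [CR21] took this algorithm as their motivation for composing bounded range (BR) mechanisms with pure and concentrated DP mechanisms. They showed that the order of the mechanisms can affect the privacy loss, and they proposed Gaussian noise for the second phase.

The BR class is now well understood. Its optimal composition is studied in [DDR20, CR21], its tight concentrated DP parameter is found in [HM25], and its tight privacy profile and Gaussian DP parameter in [GDG+26]. Applied to top-$k$, each of these results charges for every selection and every measurement. Any argument that treats the first phase as a generic BR mechanism has to do so.

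The two phases, however, read the same counts. A user who contributes to every element is fully exposed by the measurements but has no effect on the selections. To affect a selection, a user must be absent from some likely winners, and measuring one of those reveals nothing more about the user.

A rough calculation shows the size of this effect. Let $p$ be the probability that the selected element is one of the user's. For small parameters, the privacy loss of one selection and its measurement has variance about
$$\varepsilon^2p(1-p)+p/\sigma^2 .$$
Composition maximizes the two terms separately and obtains $\varepsilon^2/4+1/\sigma^2$. If $\varepsilon\le1/\sigma$, the maximum of the sum is only $1/\sigma^2$. We show that this cancellation holds exactly, for finitely many rounds and for the unmodified algorithm.

Our first contribution is the exact Rényi privacy loss of a selection with its measurement (Theorem 1). It equals that of the measurement alone precisely when $\kappa(\alpha,\varepsilon)\le1/\sigma^2$, where $\kappa$ is explicit and is close to $\varepsilon^2$ when $\alpha\varepsilon$ is small.

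Our main result concerns $(\varepsilon_g,\delta)$-DP. When all selections precede the measurements, one closed-form inequality guarantees that the optimal $\delta$ equals that of the Gaussian mechanism on a whole interval of $\varepsilon_g$ (Theorem 2). If $2(e^\varepsilon-1-\varepsilon)<1/\sigma^2$, equality holds up to $\varepsilon_g=\xi^*k-O(\ln k)$ for an explicit $\xi^*$, where $\delta$ is already exponentially small in $k$. Both this condition and the constant $\xi^*$ are sharp (Theorem 3).

We then let selections and measurements alternate. This ordering is strictly less private (Proposition 1). Nevertheless, under the Rényi condition, all the selections together cost at most one additional mechanism that does not depend on $k$ (Theorem 4). This holds in the set-wise adaptive model of [CR21], for Laplace as well as Gaussian noise.

The closest earlier results reuse the noise of the selection. Ding et al. [DWZK19] show that the gaps between the top noisy counts can be released at no extra pure DP cost. Cohen and Lyu [CL23] release the top noisy scores within a constant factor of $k$-fold composition. Charging a user only for steps that involve the user's data is an idea from [GLM+10, KMS21, FZ21]. To our knowledge, it has not been observed that a later, independent measurement can absorb the whole cost of selection.

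## 2 Preliminaries

Throughout, $x'$ denotes the dataset $x$ with one user added, and privacy is required in both directions. A *count* is a function $h$ with $0\le h(x')-h(x)\le1$ for all such pairs. Histograms with $\ell_\infty$-sensitivity $\tau$ are covered after dividing by $\tau$. A user may contribute to any number of counts.

**Definition 2.1 (Round).** A *selection* with parameter $\varepsilon>0$ takes a finite list of counts and returns an index $I$ with $\Pr[I=i]\propto e^{\varepsilon h_i}$. Its *measurement* returns $h_I$ plus fresh noise. Unless stated otherwise the noise is $N(0,\sigma^2)$, and we write $\mu=1/\sigma$. A *round* is a selection together with its measurement.

**Definition 2.2 (Interactions).** In each class below, an analyst runs $k$ rounds on one dataset and sees all outcomes.

- In $\mathrm{Alt}_k$, each list may depend on all earlier selections and measurements.
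- In $\mathrm{Batch}_k$, each list may depend only on earlier selections, so the measurements can be made at the end.
- In $\mathrm{Top}_k$, each list consists of the elements of a fixed finite histogram that have not yet been selected.

Thus $\mathrm{Top}_k\subseteq\mathrm{Batch}_k\subseteq\mathrm{Alt}_k$, and $\mathrm{Top}_k$ is the known-domain Gaussian top-$k$ algorithm of [CR21]. For a class $\mathcal M$, let $\delta_{\rm opt}(\mathcal M;\varepsilon_g)$ be the least $\delta$ for which every member is $(\varepsilon_g,\delta)$-DP.

Let $P$ and $Q$ be the laws of the analyst's view on $x$ and $x'$, and let $R=dQ/dP$. Expectations are under $P$ unless marked otherwise. With $F(r)=\mathbb E[rR-1]_+$, the least valid $\delta$ for this pair is
$$\max\big\{e^{\varepsilon_g}F(e^{-\varepsilon_g}),\ F(e^{\varepsilon_g})+1-e^{\varepsilon_g}\big\}.\tag{1}$$

For $S\ge0$ let $G_S=\exp(\sqrt S Z-S/2)$ with $Z$ standard normal, and let $F_S(r)=\mathbb E[rG_S-1]_+$. Note that $\mathbb EG_S^\alpha=e^{\alpha(\alpha-1)S/2}$ and that $F_S$ increases with $S$.

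Given the past, the likelihood ratio of one round has the law of
$$\frac{e^{\varepsilon D}}{\mathbb Ee^{\varepsilon D}}\cdot G_{\mu^2D^2},\qquad D=h_I(x')-h_I(x)\in[0,1].\tag{2}$$
The first factor comes from the selection and the second from the measurement. A user who contributes $1$ to every count has $D\equiv1$, so $F=F_{k\mu^2}$ for that user.

**Lemma 2.1 (Analytic Gaussian mechanism [BW18]).** For $S>0$, put $s=\sqrt S$ and $z=-(\ln r)/s-s/2$. Then $F_S(r)=r\Phi(-z)-\Phi(-z-s)$. When $F=F_S$, both terms of (1) equal
$$\delta_S(\varepsilon_g):=\Phi(s/2-\varepsilon_g/s)-e^{\varepsilon_g}\Phi(-s/2-\varepsilon_g/s).$$

**Lemma 2.2 (Sampford [Sam53]).** Let $\nu(z)=\phi(z)/\Phi(-z)$ and $\omega(z)=\nu(z)-z=\nu'(z)/\nu(z)$. For all real $z$,
$$0<\nu'<1\qquad\text{and}\qquad \nu''=\nu\cdot\big(\omega(2\omega+z)-1\big)>0.$$
In particular, $\omega$ is positive and strictly decreasing, and $\omega(w-2/w)>1/w$ for $w>0$.

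We also use a case of the variation diminishing property of the Gaussian kernel [Kar68]. A short proof is in Appendix A.

**Lemma 2.3.** Let $S>0$ and $0\le y_1<y_2\le\infty$. Let $\psi:(0,\infty)\to\mathbb R$ be bounded in absolute value by a polynomial, nonnegative on $(y_1,y_2)$, and nonpositive outside $[y_1,y_2]$. Then $\{r>0:\mathbb E\psi(rG_S)\ge0\}$ is an interval. It is closed upward if $y_2=\infty$ and closed downward if $y_1=0$.

## 3 Optimal Rényi Bounds for a Single Round

All of our results on free selection rest on one observation. For a differentiable convex function $V$ on $(0,\infty)$ and $\eta\ge0$, define
$$T_\eta V(r)=V(re^\eta)-(re^\eta-r)V'(re^\eta).$$
This is the tangent to $V$ at $re^\eta$, evaluated at $r$. The operator $T_\eta$ is linear and commutes with rescaling the argument. Hence it commutes with the averages $V\mapsto\mathbb EV(\,\cdot\,X)$ used below.

**Lemma 3.1 (Common tangent).** Suppose that $W_d\le T_{(1-d)\varepsilon}V$ for every $d\in[0,1]$. Then for every selection and every $r>0$,
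$$\mathbb E\,W_D\!\left(re^{\varepsilon D}/\mathbb Ee^{\varepsilon D}\right)\le V(r).$$

*Proof.* Let $u=\mathbb Ee^{\varepsilon D}$ and let $\ell$ be the tangent to $V$ at $re^\varepsilon/u$. For every $d$, the hypothesis gives $W_d(re^{\varepsilon d}/u)\le\ell(re^{\varepsilon d}/u)$. Since $\ell$ is affine, the expectation is at most $\ell(r)\le V(r)$. ∎

For real $\alpha$ with $\alpha(1-e^{-\eta})<1$, define
$$\kappa(\alpha,\eta)=\int_0^\eta\frac{2\,dt}{(1-e^{-t})^{-1}-\alpha},\qquad \Gamma(\alpha,\eta)=\frac{\alpha(\alpha-1)}2\kappa(\alpha,\eta)=-\alpha\eta-\ln\big(1-\alpha(1-e^{-\eta})\big).$$
The last equality follows by differentiating in $\eta$. If $\alpha(1-e^{-\eta})\ge1$, set both quantities to $\infty$. When they are finite, $T_\eta$ maps $r^\alpha$ to $e^{-\Gamma(\alpha,\eta)}r^\alpha$.

The function $\kappa$ increases in $\alpha$, and $\kappa(1,\eta)=2(e^\eta-1-\eta)$. Its integrand increases in $t$, so
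$$\kappa(\alpha,c\eta)\le c\,\kappa(\alpha,\eta)\qquad\text{for }c\in[0,1].\tag{3}$$

Recall that the Rényi divergence of order $\alpha$ is $\frac1{\alpha-1}\ln\mathbb ER^\alpha$ in one direction and $\frac1{\alpha-1}\ln\mathbb ER^{1-\alpha}$ in the other.

**Theorem 1.** Let $\alpha>1$ and $m=e^{\alpha(\alpha-1)\mu^2/2}$. The supremum of the Rényi divergence of order $\alpha$, over all rounds and both directions, is
$$\frac1{\alpha-1}\ln\max_{p\in[0,1]}\frac{\max\{1-p+pme^{\alpha\varepsilon},\ (1-p)m+pe^{\alpha\varepsilon}\}}{(1-p+pe^\varepsilon)^\alpha}.\tag{4}$$
It equals $\alpha\mu^2/2$, the value for the measurement alone, if and only if $\kappa(\alpha,\varepsilon)\le\mu^2$.

*Proof.* Write $m=e^{c\varepsilon}$ and $y=e^{\varepsilon D}$. By (2),
$$\mathbb ER^\alpha=\frac{\mathbb E[y^\alpha m^{D^2}]}{(\mathbb Ey)^\alpha}\le\frac{\mathbb Ey^{\alpha+c}}{(\mathbb Ey)^\alpha},$$
with equality if $D\in\{0,1\}$. For a given $\mathbb Ey$, convexity shows that the right side is largest when $y\in\{1,e^\varepsilon\}$. This gives the first ratio in (4).

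For the other direction put $y=e^{\varepsilon(1-D)}\ge1$. The moment is at most $m\,\mathbb E_Qy^{\alpha-c}/(\mathbb E_Qy)^\alpha$, again with equality if $D\in\{0,1\}$. If $\alpha-c\le1$, this is at most $m$. Otherwise convexity gives the second ratio. Lists of equal counts realize a dense set of $p$ in each ratio, which proves (4).

Suppose that $\kappa(\alpha,\varepsilon)\le\mu^2$, and let $a\in\{\alpha,1-\alpha\}$. Take $V(r)=mr^a$ and $W_d(r)=m^{d^2}r^a$. By (3) and monotonicity, $\kappa(a,(1-d)\varepsilon)\le(1-d)\mu^2$. Hence $T_{(1-d)\varepsilon}V(r)\ge m^dr^a\ge W_d(r)$, and Lemma 3.1 gives $\mathbb ER^a\le m$.

Conversely, let $\Lambda_p(\alpha)$ be the logarithm of the first ratio in (4). Then $\Lambda_1(\alpha)=\ln m$ and
$$\partial_p\Lambda_p(\alpha)\big|_{p=1}=1-\alpha(1-e^{-\varepsilon})-e^{-\alpha\varepsilon}/m.\tag{5}$$
This is negative exactly when $\kappa(\alpha,\varepsilon)>\mu^2$. In that case some $p<1$ gives a moment larger than $m$. ∎

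## 4 Optimal Batch Composition Bounds

Converting Theorem 1 to $(\varepsilon_g,\delta)$-DP does not recover the exact Gaussian curve. To recover it, we apply Lemma 3.1 to a function that agrees with $F_S$ in the range of interest and is a power of $r$ elsewhere.

Fix $\alpha>1$ and let $C_S=\sup_{r>0}F_S(r)/r^\alpha$. For $S=0$, the supremum is $C_0=(\alpha-1)^{\alpha-1}/\alpha^\alpha$, attained at $r_0=\alpha/(\alpha-1)$. The next lemma is proved in Appendix B.

**Lemma 4.1.**

1. For $S>0$, the elasticity $a_S(r)=rF_S'(r)/F_S(r)$ decreases strictly from $\infty$ to $1$. Hence $C_S$ is attained at the unique $r_S$ with $a_S(r_S)=\alpha$.
2. The function $S\mapsto\ln C_S$ is continuous, strictly increasing and convex on $[0,\infty)$.
3. If $A=\alpha(\alpha-1)S\ge1$, then $\ln(C_S/C_0)\ge(A-1-\ln A)/2$.
4. For $S>0$, $\ \ln(1/r_S)\ge(\alpha-\frac12)S-\frac2{\alpha-1}$.

Define
$$U_S(r)=\begin{cases}C_Sr^\alpha,&r\le r_S,\\ F_S(r),&r\ge r_S.\end{cases}$$
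The two pieces are tangent at $r_S$, so $U_S$ is convex and differentiable. Also $F_S(r)\le U_S(r)\le C_Sr^\alpha$.

**Lemma 4.2.** Let $S>S'\ge0$ and $\eta>0$. If $\ln(C_S/C_{S'})\ge\Gamma(\alpha,\eta)$, then $U_{S'}\le T_\eta U_S$.

*Proof.* Let $b=r_Se^{-\eta}$. For $r\le b$,
$$T_\eta U_S(r)=e^{-\Gamma(\alpha,\eta)}C_Sr^\alpha\ge C_{S'}r^\alpha\ge U_{S'}(r).\tag{6}$$
For $r\ge b$ we have $T_\eta U_S(r)=T_\eta F_S(r)$. Differentiating under the expectation gives, for any $t>0$,
$$T_\eta F_t(r)=\mathbb E\big[(rG_t-1)\mathbf 1\{rG_t>e^{-\eta}\}\big].\tag{7}$$

We first show that $T_\eta F_S\ge F_{S'}$ on $[b,\infty)$. Let $t=S-S'$ and $g=T_\eta F_t-F_0$, so that
$$T_\eta F_S(r)-F_{S'}(r)=\mathbb Eg(rG_{S'}).$$
For $y\ge1$, (7) gives $g(y)=\mathbb E[(1-yG_t)\mathbf 1\{yG_t\le e^{-\eta}\}]>0$. For $y\le1$,
$$g(y)=F_t(ye^\eta)\big(1-(1-e^{-\eta})a_t(ye^\eta)\big).$$
By Lemma 4.1(1), $g$ is therefore negative before a single zero and positive after it. So the set where $\mathbb Eg(rG_{S'})\ge0$ is closed upward: this is immediate if $S'=0$ and follows from Lemma 2.3 otherwise. The set contains $b$ by (6). This proves the lemma for $r\ge\max\{b,r_{S'}\}$.

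It remains to treat $b<r<r_{S'}$, where $U_{S'}(r)=C_{S'}r^\alpha$. By (7),
$$T_\eta F_S(r)-C_{S'}r^\alpha=\mathbb E\psi(rG_S),\qquad\psi(y)=(y-1)\mathbf 1\{y>e^{-\eta}\}-\frac{C_{S'}}{\mathbb EG_S^\alpha}\,y^\alpha .$$
This expectation is nonnegative at $r=b$ by (6), and at $r=r_{S'}$ by the previous paragraph. The function $\psi$ is negative on $(0,1]$ and strictly concave on $[1,\infty)$. It must be positive somewhere, so it has the sign pattern of Lemma 2.3. Hence the expectation is nonnegative on all of $[b,r_{S'}]$. ∎

We now have the main result.

**Theorem 2.** Let $S=k\mu^2$ and $\alpha>1$, and suppose that
$$k\,\Gamma(\alpha,\varepsilon)\le\ln(C_S/C_0).\tag{8}$$
Then for every $0\le\varepsilon_g\le\ln(1/r_S)$,
$$\delta_{\rm opt}(\mathrm{Top}_k;\varepsilon_g)=\delta_{\rm opt}(\mathrm{Batch}_k;\varepsilon_g)=\delta_S(\varepsilon_g).\tag{9}$$

*Proof.* A user with $D\equiv1$ shows that $\delta_{\rm opt}(\mathrm{Top}_k;\varepsilon_g)\ge\delta_S(\varepsilon_g)$.

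For the upper bound, fix a batch interaction and a pair of neighbors. Let $R_j$ be the likelihood ratio of the first $j$ selections, and let $n_j=\sum_{i\le j}(1-D_i)$. For $n\in[0,k]$, define $S(n)\in[0,S]$ by
$$\ln C_{S(n)}=(1-n/k)\ln C_S+(n/k)\ln C_0 .$$
By Lemma 4.1(2), $S(n)$ is well defined and strictly decreasing, and convexity gives $S(n)\ge(k-n)\mu^2$.

For $n\le k-1$ and $d\in[0,1)$, (8) and (3) give
$$\ln\frac{C_{S(n)}}{C_{S(n+1-d)}}\ge(1-d)\Gamma(\alpha,\varepsilon)\ge\Gamma(\alpha,(1-d)\varepsilon).$$
Lemma 4.2 then yields $U_{S(n+1-d)}\le T_{(1-d)\varepsilon}U_{S(n)}$. The same inequality is trivial for $d=1$. By Lemma 3.1, $U_{S(n_j)}(rR_j)$ is a supermartingale for every $r>0$.

Given the selections, the likelihood ratio of the measurements has the law of $G_{S'}$, where
$$S'=\mu^2\sum_iD_i^2\le\mu^2(k-n_k)\le S(n_k).$$
Therefore
$$F(r)=\mathbb EF_{S'}(rR_k)\le\mathbb EU_{S(n_k)}(rR_k)\le U_S(r).$$
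Both $e^{-\varepsilon_g}$ and $e^{\varepsilon_g}$ are at least $r_S$, so $U_S=F_S$ at both points. Now apply (1) and Lemma 2.1. ∎

To test a given target $\varepsilon_0\ge0$, choose $\alpha$ so that $r_S=e^{-\varepsilon_0}$, namely $\alpha=\Phi(\sqrt S/2-\varepsilon_0/\sqrt S)/\delta_S(\varepsilon_0)$. Then (8) becomes
$$\frac{(\alpha-1)^{\alpha-1}}{\alpha^\alpha}\,e^{k\Gamma(\alpha,\varepsilon)-(\alpha-1)\varepsilon_0}\le\delta_S(\varepsilon_0).\tag{10}$$
The left side has the form of the Rényi-to-DP conversion in [CKS20]. Here it serves only as a test, and passing the test gives the exact curve on $[0,\varepsilon_0]$.

Parts 3 and 4 of Lemma 4.1 give an elementary sufficient condition.

**Corollary 4.1.** Let $\alpha>1$ and $A=\alpha(\alpha-1)k\mu^2\ge1$. If
$$\kappa(\alpha,\varepsilon)\le\mu^2\Big(1-\frac{1+\ln A}A\Big),$$
then (9) holds for $0\le\varepsilon_g\le(\alpha-\frac12)k\mu^2-\frac2{\alpha-1}$.

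**Corollary 4.2.** If $\sigma\ge1$, $k\ge6$ and $\varepsilon\le1/(2\sigma)$, then (9) holds for $0\le\varepsilon_g\le(k-3)/\sigma$.

*Proof.* Let $w=\sqrt{\sigma^2+1/4}$ and $\alpha=w+\frac12$. Then $\alpha(\alpha-1)=\sigma^2$, $A=k$ and $w\varepsilon\le3/5$. Since $(1-e^{-t})^{-1}\ge\frac12+\frac1t$,
$$\kappa(\alpha,\varepsilon)\le\int_0^\varepsilon\frac{2t\,dt}{1-wt}\le\varepsilon^2\Big(1+\frac23\cdot\frac{w\varepsilon}{1-w\varepsilon}\Big)\le2\varepsilon^2\le\frac{\mu^2}2 .$$
Also $(1+\ln k)/k\le\frac12$ for $k\ge6$. So Corollary 4.1 applies, and its range ends at $((k-2)w-1)/\sigma^2\ge(k-3)/\sigma$. ∎

For large $k$, the range in Corollary 4.1 is best possible to first order. We prove the following in Appendix B.

**Theorem 3.** Fix $\varepsilon,\mu>0$.

1. Suppose that $2(e^\varepsilon-1-\varepsilon)<\mu^2$. Let $\alpha^*>1$ solve $\kappa(\alpha^*,\varepsilon)=\mu^2$, and put $\xi^*=(\alpha^*-\frac12)\mu^2$. There is a constant $K$ such that, for all large $k$, (9) holds for $0\le\varepsilon_g\le\xi^*k-K\ln k$.
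2. If the inequality in part 1 fails, put $\xi^*=\mu^2/2$. In both cases, for each $\xi>\xi^*$ there is $c>0$ such that, for all large $k$,
$$\delta_{\rm opt}(\mathrm{Top}_k;\xi k)\ge e^{ck}\,\delta_{k\mu^2}(\xi k).$$

Values $\xi\le\mu^2/2$ give no useful guarantee, because $\delta_{k\mu^2}(\xi k)$ then does not tend to zero.

## 5 Adaptive Composition Bounds

We now let the analyst see each measurement at once, and we use the set-wise adaptive model of [CR21] on a single dataset. A collection of $k$ rounds is registered in advance. Round $j$ has a selection parameter $\varepsilon_j$ and its own Gaussian or Laplace noise. The analyst adaptively chooses both the lists and the order of the rounds.

### 5.1 A Single Charge for All Selections

Fix $\alpha>1$, and let $Y$ be the likelihood ratio of one exponential observation with rate $1-1/\alpha$ against rate $1$. Then $\Pr[Y>y]=(r_0y)^{-\alpha}$ for $y\ge1/r_0$. Integrating this tail gives
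$$\mathbb E[rY-1]_+=U_0(r).$$
We show that this one observation pays for every selection. It acts as a catalyst. The idea that an auxiliary experiment can turn Rényi inequalities into a comparison of all tests appears in [MPST21]. Here the catalyst is explicit and a single order $\alpha$ suffices.

For a given noise distribution, let $L_d$ be the likelihood ratio of a measurement when the count changes by $d$.

**Lemma 5.1.** Suppose that the noise is Gaussian or Laplace and that $\ln\mathbb EL_1^\alpha\ge\Gamma(\alpha,\varepsilon)$. Then for all $r>0$ and $d\in[0,1]$,
$$\mathbb EU_0(rL_d)\le\mathbb E\,(T_{(1-d)\varepsilon}U_0)(rL_1).$$

*Proof.* The case $d=1$ is trivial, so let $\eta=(1-d)\varepsilon>0$. For Gaussian noise, $L_1$ has the law of $L_dL$ with an independent $L=G_{\mu^2(1-d^2)}$. By (3), $\ln\mathbb EL^\alpha\ge\Gamma(\alpha,\eta)$. It is therefore enough to prove that
$$U_0(r)\le\mathbb E\,(T_\eta U_0)(rL)\qquad\text{for all }r>0.\tag{11}$$

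Let $w=r_0e^{-\eta}$. The continuous function $T_\eta U_0$ equals $C_0e^{-\Gamma(\alpha,\eta)}y^\alpha$ for $y\le w$ and $y-1$ for $y\ge w$. Since $(y-1)/y^\alpha$ increases up to $r_0$, we have $T_\eta U_0(y)\ge y-1$ everywhere. This proves (11) for $r\ge r_0$.

For $r\le r_0$, (11) says that $\mathbb E\psi(rL)\ge0$, where
$$\psi(y)=T_\eta U_0(y)-C_0y^\alpha/\mathbb EL^\alpha .$$
The function $\psi$ is nonnegative on $(0,w]$ and concave on $[w,\infty)$, so it changes sign only from positive to negative. The inequality holds at $r_0$, and Lemma 2.3 extends it to all smaller $r$.

The Laplace case is in Appendix C. ∎

**Theorem 4.** Let $X_1,\dots,X_k$ be independent copies of the variables $L_1$ of the registered rounds, independent of $Y$. Suppose that $\ln\mathbb EX_j^\alpha\ge\Gamma(\alpha,\varepsilon_j)$ for every $j$. Then every set-wise adaptive interaction satisfies
$$F(r)\le\mathbb E[rYX_1\cdots X_k-1]_+\qquad\text{for all }r>0.$$

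With Gaussian noise, the parameters $(\varepsilon_j,\mu_j)$ may instead be chosen adaptively, subject to $\kappa(\alpha,\varepsilon_j)\le\mu_j^2$ and $\sum_j\mu_j^2\le S$. In that case $F(r)\le\mathbb E[rYG_S-1]_+$ for all $r>0$.

*Proof.* For a set $J$ of unused rounds, let $V_J(r)=\mathbb EU_0(r\prod_{i\in J}X_i)$. This function is convex and differentiable.

Suppose that the analyst picks $j\in J$. Put $W_d(r)=\mathbb EV_{J\setminus\{j\}}(rL_d)$, using the noise of round $j$. Averaging Lemma 5.1 over the other $X_i$ gives $W_d\le T_{(1-d)\varepsilon_j}V_J$. By Lemma 3.1, the value of $V_J$ at $r$ times the current likelihood ratio is a supermartingale. It starts at $\mathbb E[rYX_1\cdots X_k-1]_+$ and ends at $U_0(rR)\ge[rR-1]_+$.

For the second statement, use $V_t(r)=\mathbb EU_0(rG_t)$, where $t$ is the unspent part of $S$. This way of tracking a Gaussian budget comes from [ST22, KTH23]. The supermartingale step is unchanged, and $V_t\ge U_0$ by Jensen's inequality. ∎

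By (1), the interaction is at least as private as its measurements together with one exponential observation. For example, if $\sigma\ge1$ and $\varepsilon\le1/(2\sigma)$, the proof of Corollary 4.2 allows $\alpha(\alpha-1)=\sigma^2$. Under $P$, the loss $\ln Y$ has variance $\alpha^{-2}\le\sigma^{-2}$. In this sense, any number of selections costs about one more measurement.

### 5.2 Alternating the Phases Increases the Privacy Loss

Some extra charge is necessary in Theorem 4.

**Proposition 1.** For all $k\ge2$, $\varepsilon,\mu>0$ and $\varepsilon_g\ge0$,
$$\delta_{\rm opt}(\mathrm{Alt}_k;\varepsilon_g)>\delta_{k\mu^2}(\varepsilon_g).$$

*Proof.* Use lists with $D\equiv1$ in the first $k-1$ rounds. Let $y$ be $e^{-\varepsilon_g}$ times the likelihood ratio so far. It is a lognormal function of the analyst's view.

Using $D\equiv1$ once more contributes $F_{\mu^2}(y)$ to $F(e^{-\varepsilon_g})$. Instead, the analyst may list two counts that are equal on $x$, of which the user contributes $1$ to exactly one. This contributes at least $\frac12F_{\mu^2}(\theta y)$, where $\theta=2e^\varepsilon/(1+e^\varepsilon)>1$.

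By Lemma 4.1(1), $F_{\mu^2}(\theta y)/F_{\mu^2}(y)\to\infty$ as $y\to0$. Switching to the second list only when $y$ is small enough therefore makes $F(e^{-\varepsilon_g})$ strictly larger than $F_{k\mu^2}(e^{-\varepsilon_g})$. ∎

Cesar and Rogers showed that placing BR mechanisms after pure DP mechanisms can raise the privacy loss. In the range of Theorem 2, the ordering decides whether selection has any cost at all.

## 6 Comparing Joint and Separate Accounting for Private Histograms

An analysis that uses only the BR property of the selections must allow them to be $k$ randomized responses with parameter $\varepsilon/2$, independent of the measurements. Since $F_S$ is strictly convex, Jensen's inequality shows that its bound exceeds $\delta_S(\varepsilon_g)$ at every $\varepsilon_g$. Thus Theorem 2 improves on every such analysis, including the optimal one.

To quantify the difference, let $\varepsilon,\mu\to0$ with their ratio and $\alpha$ fixed. The Rényi cost of a round is then $\frac\alpha2v(1+o(1))$. Separate accounting has $v=\mu^2+\varepsilon^2/4$. Expanding (4) gives
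$$v=\max_{p\in[0,1]}\big\{\varepsilon^2p(1-p)+p\mu^2\big\}=\begin{cases}\mu^2,&\varepsilon\le\mu,\\ (\varepsilon^2+\mu^2)^2/(4\varepsilon^2),&\varepsilon\ge\mu.\end{cases}$$

| $\varepsilon\sigma$ | Separate $v/\mu^2$ | Joint $v/\mu^2$ | Extra rounds for the same budget |
|---|---|---|---|
| $1/2$ | $17/16$ | $1$ | 6% |
| $1$ | $5/4$ | $1$ | 25% |
| $\sqrt2$ | $3/2$ | $9/8$ | 33% |
| $2$ | $2$ | $25/16$ | 28% |

For a finite example, take $k=25$ and $\sigma=13.1$, as in the word-count experiment of [CR21]. At $\varepsilon_0=1.68$, $\delta_S(\varepsilon_0)$ is just below $10^{-6}$ and $\alpha\approx13.1$. Test (10) allows $\Gamma(\alpha,\varepsilon)$ up to about $0.40$, while $\Gamma(\alpha,0.05)\approx0.36$. So the $(1.68,10^{-6})$ guarantee of the 25 noisy counts also covers discovering the 25 words with $\varepsilon=0.05$.

The one-sided sensitivity of counts is essential. If a user may be replaced, then $D$ can take the values $\pm1$. Both values give the measurement the same loss distribution, so the two phases can be worst case together.

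## 7 Conclusion

We have analyzed the two phases of private top-$k$ jointly. In a batch with accurate enough Gaussian measurements, discovery leaves the optimal privacy curve unchanged down to exponentially small $\delta$, and we found the asymptotic point at which this stops. When the phases alternate, discovery has a positive cost that can be paid once. These bounds require no change to the algorithm.

Several questions remain. We do not have the exact $(\varepsilon_g,\delta)$ curve beyond the threshold of Theorem 3, where Theorem 1 gives only Rényi bounds. We proved the exact batch identity only for Gaussian noise. It would also be useful to treat unknown domains, where a threshold competes with the counts during selection.

## A Omitted Proofs of Section 2

*Proof of Lemma 2.3.* Let $r_1<r<r_2$. The densities of $r_1G_S$ and $r_2G_S$ relative to that of $rG_S$ are positive multiples of $y^{-p}$ and $y^q$, for some $p,q>0$.

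Choose $A,B\ge0$ so that $Ay^{-p}+By^q=1$ at each of $y_1,y_2$ that lies in $(0,\infty)$, taking $A=0$ if $y_1=0$ and $B=0$ if $y_2=\infty$. This function is convex in $\ln y$. It is at most $1$ on $(y_1,y_2)$ and at least $1$ outside. Hence
$$\psi(y)\ge\psi(y)(Ay^{-p}+By^q).$$
Take expectations at $y=rG_S$. Then $\mathbb E\psi(rG_S)$ is at least a nonnegative combination of $\mathbb E\psi(r_1G_S)$ and $\mathbb E\psi(r_2G_S)$. The first term is absent if $y_1=0$, and the second is absent if $y_2=\infty$. All three claims follow. ∎

## B Omitted Proofs of Section 4

### B.1 Proof of Lemma 4.1

Use $s$ and $z$ from Lemma 2.1. Then $r\phi(z)=\phi(z+s)$, $F_S'(r)=\Phi(-z)$, and $\partial_SF_S(r)=r\phi(z)/(2s)$.

*Part 1.* These identities give $1-1/a_S(r)=\nu(z)/\nu(z+s)$, or equivalently
$$\ln\frac{a_S(r)}{a_S(r)-1}=\int_z^{z+s}\omega(t)\,dt.\tag{12}$$
As $r$ increases, $z$ decreases from $\infty$ to $-\infty$. Since $\omega$ decreases strictly from $\infty$ to $0$, the integral increases strictly from $0$ to $\infty$.

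*Part 2.* Continuity at $0$ follows from $C_0\le C_S\le C_0\,\mathbb EG_S^\alpha$. For $S>0$, let $z=z(s)$ correspond to $r_S$. The integral in (12) is then constant in $s$, so
$$z'(s)=\frac{\omega(z+s)}{\omega(z)-\omega(z+s)}>0.$$
At $r=r_S$ we have $F_S(r)=r\Phi(-z)/\alpha$ and $\nu(z+s)=\alpha\nu(z)/(\alpha-1)$. Differentiating at the maximizer gives
$$\frac d{dS}\ln C_S=\frac{\alpha\nu(z)}{2s}=\frac{\alpha(\alpha-1)}2\cdot\frac{\nu(z+s)-\nu(z)}s .$$
The last factor is the slope of a chord of the increasing convex function $\nu$. Both endpoints of the chord move right as $s$ grows. So the derivative is positive and increasing.

*Part 3.* Let $f(y)=[e^y-1]_+e^{-\alpha y}$, and let $\phi_S$ be the $N(0,S)$ density. Completing the square gives
$$F_S(r)/r^\alpha=e^{\alpha(\alpha-1)S/2}\,(f*\phi_S)\big(\ln r+(\alpha-\tfrac12)S\big).$$
Since $\sqrt S\phi_S$ is pointwise nondecreasing in $S$, so is $\sqrt S\,e^{-\alpha(\alpha-1)S/2}C_S$. Comparing $S$ with $S/A$ gives $C_S\ge A^{-1/2}e^{(A-1)/2}C_{S/A}$. Finally, $C_{S/A}\ge C_0$.

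*Part 4.* Let $\lambda=(\alpha-1)s$. The point $r$ with $\ln(1/r)=(\alpha-\frac12)S-\frac2{\alpha-1}$ has $z=\lambda-2/\lambda$. By Lemma 2.2,
$$\int_z^{z+s}\omega=\int_\lambda^{\lambda+s}\omega(w-2/\lambda)\,dw\ge\int_\lambda^{\lambda+s}\omega(w-2/w)\,dw\ge\int_\lambda^{\lambda+s}\frac{dw}w=\ln\frac\alpha{\alpha-1}.$$
By (12), $a_S(r)\le\alpha$, so $r\ge r_S$. ∎

### B.2 Proof of Theorem 3

*Part 1.* The function $\kappa(\cdot,\varepsilon)$ has positive derivative and tends to $\infty$ as $\alpha\uparrow(1-e^{-\varepsilon})^{-1}$. So $\alpha^*$ exists and is unique.

Take $\alpha=\alpha^*-K'(\ln k)/k$. For large $k$ we have $\mu^2-\kappa(\alpha,\varepsilon)\ge c_1K'(\ln k)/k$ and $(1+\ln A)/A\le c_2(\ln k)/k$, where $c_1,c_2>0$ do not depend on $K'$. For $K'$ large enough, Corollary 4.1 applies and gives the stated range.

*Part 2.* Let $\alpha_\xi=\frac12+\xi/\mu^2$. In both cases, $\alpha_\xi>1$ and $\kappa(\alpha_\xi,\varepsilon)>\mu^2$.

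Consider a histogram of $N$ equal counts, and a user who contributes $1$ to $\lfloor pN\rfloor$ of them. Keep only the variables $D_j$ and the noisy counts from the view. As $N\to\infty$ with $k$ fixed, their law on each dataset converges in total variation to that of $k$ independent rounds with $P[D=1]=p$. Hence, if $\ell_1,\dots,\ell_k$ are the log-likelihood ratios of these independent rounds,
$$\delta_{\rm opt}(\mathrm{Top}_k;\xi k)\ge\mathbb E_Q\big[1-e^{\xi k-\sum_j\ell_j}\big]_+\ge(1-e^{-1})\,Q\Big[\sum_j\ell_j\ge\xi k+1\Big].$$

We have $\ln\mathbb E_Qe^{(\alpha-1)\ell_j}=\Lambda_p(\alpha)$. Define
$$J(p)=\sup_\alpha\{(\alpha-1)\xi-\Lambda_p(\alpha)\}.$$
At $p=1$ the objective is a strictly concave quadratic with maximizer $\alpha_\xi$. By concavity and the implicit function theorem, the maximizer depends smoothly on $p$ near $1$ and stays above $1$. Therefore $J'(1)=-\partial_p\Lambda_p(\alpha_\xi)|_{p=1}$, which is positive by (5).

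Fix $p<1$ close to $1$, so that $J(p)<J(1)$. By Cramér's theorem, the lower bound above is $e^{-kJ(p)+o(k)}$. The Chernoff bound gives $\delta_{k\mu^2}(\xi k)\le e^{-kJ(1)}$, and the claim follows. ∎

## C Omitted Proofs of Section 5

*Proof of Lemma 5.1 for Laplace noise.* Let the noise have scale $1/\beta$, let $d<1$, and put $\eta=(1-d)\varepsilon$ and $b=(1-d)\beta$. Let $L$ be a copy of $L_{1-d}$ that is independent of $L_d$.

*Step 1: reduction to (11).* We use the known fact that splitting a Laplace shift between two coordinates cannot help a test; see [AD22]. To see this, note that the score of each coordinate is $\pm\beta$ and has mean zero. So the rejection probability $\pi$ of any test grows at rate at most $\beta\min\{\pi,1-\pi\}$ per unit of $\ell_1$ shift. Threshold tests on one coordinate attain this rate.

By Blackwell's theorem, $L_1$ therefore dominates $L_dL$ in convex order. The function $T_\eta U_0$ is convex, since its left slope at $w=r_0e^{-\eta}$ is $\alpha(w-1)/w\le1$. So it again suffices to prove (11).

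*Step 2: the moment condition for $L$.* From [Mir17], $\mathbb EL^\alpha=m(b)$, where
$$m(b)=\frac{\alpha e^{(\alpha-1)b}+(\alpha-1)e^{-\alpha b}}{2\alpha-1}.$$
The function $v=m'/m$ satisfies $v(0)=0$ and $v'=\alpha(\alpha-1)-v-v^2$, so it is increasing and concave. It follows that
$$(1-d)^2\ln m(\beta)\le\ln m(b)\le\alpha(\alpha-1)b^2/2 .$$
Next, $t/(1-e^{-t})-\alpha t=t/(e^t-1)-(\alpha-1)t$ is decreasing. So the integrand of $\kappa$ divided by $t$ is increasing, and $\Gamma(\alpha,\eta)\le(1-d)^2\Gamma(\alpha,\varepsilon)$. Together with the hypothesis, these bounds give $\ln m(b)\ge\Gamma(\alpha,\eta)$.

Since $U_0$ is convex, increasing $\eta$ only decreases $T_\eta U_0$. In proving (11), we may thus increase $\eta$ until $\Gamma(\alpha,\eta)=\ln m(b)$, updating $w$ accordingly. Then $\eta^2\le\kappa(1,\eta)\le\kappa(\alpha,\eta)\le b^2$, so $\eta\le b$.

*Step 3: proof of (11).* As in the Gaussian case, (11) holds for $r\ge r_0$, and for $r\le r_0$ it says that $\mathbb E\psi(rL)\ge0$. Now $\psi$ vanishes on $(0,w]$ and is concave on $[w,\infty)$.

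The variable $\ln L$ has mass $\frac12$ at $-b$, mass $\frac12e^{-b}$ at $b$, and density $\frac14e^{-(\ell+b)/2}$ in between. For $r\le r_0$ we have $re^{-b}\le w$, so $\psi$ vanishes at and below the lower atom. With $z=re^b$, integration by parts gives
$$\mathbb E\psi(rL)=\frac{e^{-b}}2\Big(\psi(z)+\frac{\sqrt z}2\int_0^zy^{-3/2}\psi(y)\,dy\Big)=\frac{e^{-b}\sqrt z}2\int_0^zy^{-1/2}\psi'(y)\,dy .$$
The derivative $\psi'$ is first nonnegative and then negative. So the last integral, as a function of $z$, starts at $0$, rises, and then falls. It is nonnegative at $z=r_0e^b$, because (11) holds at $r_0$. Hence it is nonnegative for all smaller $z$. ∎
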